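# How many methods does an asynchronous team need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an asynchronous team algorithm, each block of the iterate is updated by a weighted average of several methods, each reading its own delayed data. This paper asks how many of the methods must be kept. We consider linear methods, constant scalar weights, and blocks of dimension at most $d$ that are read whole. A team can improve on the contraction constant of its best members by a factor $d$, and by no more. For stationary methods, $O(d^2\varepsilon^{-1}\log^5(d/\varepsilon))$ reweighted members per block come within a factor $1+\varepsilon$ of the whole team, whatever the number of blocks. Sparsification of norms gives only the order $\varepsilon^{-2}$. For $d\ge C\log(1/\varepsilon)$ we show that, up to logarithmic factors, stationary teams may need $d/\varepsilon$ members and time-varying teams may need $d/\varepsilon^2$.

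*AMS classification:* 65Y05; 65F10; 15A60

*Keywords:* Block asynchronous iterations; Team algorithms; Convergence conditions; Sparsification; 1-radius

## 1. Introduction

The convergence theory of asynchronous iterations began with Chazan and Miranker [3], who settled the linear case with scalar components. El Tarazi [6] showed that contraction in a weighted block maximum norm is sufficient in general. Talukdar et al. [15] proposed combining several methods in a *team*, and Barán et al. [2] analysed asynchronous teams. Su, Bhaya and Kaszkurewicz [14] then placed teams in a general time-varying block model, in which a group of processors serves each block.

One motivation given in [14] is that a team may succeed where all its members fail. The convergence condition given there for teams, [14, (13)], does not reach this case. It bounds a weighted mean of the members' contraction constants by a number less than one, so every block must already have a contracting member. This raises a question: how much can a team gain over its members, and how many members does it need to obtain that gain?

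The closest earlier results concern sparsification. Jambulapati et al. [8] proved that a sum of seminorms on $\mathbb R^d$ can be approximated within $1\pm\varepsilon$ using $d/\varepsilon^2$ of its terms, up to logarithmic factors. Reis and Rothvoss [13] removed the logarithms for sums of absolute values of linear forms. The order $\varepsilon^{-2}$ is optimal for that problem; see [13]. Applied to a team, these results select members while keeping the norm fixed.

This paper shows that stationary teams need fewer members when the norm may change with the selection. We treat linear members with constant scalar weights, and blocks of dimension at most $d$ that are read whole. The largest possible gain over single members is exactly $d$ (Theorem 3). The main result is that, up to logarithms, $d^2/\varepsilon$ stationary members per block retain the gain within $1+\varepsilon$ (Theorem 4). Lower bounds, valid for $d\ge C\log(1/\varepsilon)$, show that the exponent of $\varepsilon$ is sharp and that it doubles for time-varying members (Theorems 4 and 5).

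## 2. An asynchronous team model

Let $E=E_1\times\dots\times E_N$, where the $E_n$ are real spaces of dimension at most $d$. We place the solution at the origin. Block $n$ has finitely many *members* $j$. Each member is a finite nonempty set $\mathcal A_{n,j}$ of linear maps $A:E\to E_n$, written $Az=\sum_pA^pz_p$. It has a weight $\beta_{n,j}\ge0$, and $\sum_j\beta_{n,j}=1$.

We study the following case of the model [14, (2)]:
$$
x_n^{k+1}=\begin{cases}\sum_j\beta_{n,j}\,G_{n,j,k}\,z^{n,j,k}&\text{if } n\in S_k,\\ x_n^k&\text{if } n\notin S_k,\end{cases}\qquad G_{n,j,k}\in\mathcal A_{n,j}.\tag{1}
$$
Every $n$ lies in infinitely many $S_k$. The integer $B$ bounds the delays, and $x^{-B+1}=\dots=x^0$. Blocks are read whole: $z_p^{n,j,k}$ is a convex combination, with scalar coefficients, of $x_p^{k-B+1},\dots,x_p^k$. The team is *stationary* if every $\mathcal A_{n,j}$ consists of one map.

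**Definition.** The *radius* $r(\beta)$ is the infimum of the numbers $q$ for which there are norms $\|\cdot\|_n$ on the blocks such that
$$
\Big\|\sum_j\beta_{n,j}A_jz^j\Big\|_n\le q\max_{j,p}\|z_p^j\|_p\quad\text{for all } n,\ z^j\in E,\ A_j\in\mathcal A_{n,j}.\tag{2}
$$
A *subteam of size $s$* is a new choice of weights $\beta'$ for the same members, with at most $s$ nonzero weights in each block.

With one member per block, (2) is the condition [14, (8)].

We mostly use the dual form of (2), writing functionals as row vectors $f$. For a tuple $h=(h_1,\dots,h_N)$ of seminorms on the dual spaces, put
$$
(Th)_n(f)=\sum_j\beta_{n,j}\max_{A\in\mathcal A_{n,j}}\sum_ph_p(fA^p).\tag{3}
$$
Then (2) says that $Th\le qh$ for the dual norms $h$. The radius makes sense for arbitrary nonnegative weights. It is homogeneous of degree one in the weights, and also in the maps.

The operator $T$ is monotone, positively homogeneous and subadditive. It is additive for a stationary team. For a tuple $h$ of norms, $q>0$ and $t\ge1$,
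$$
T^th\le q^th\quad\Longrightarrow\quad r(\beta)\le q,\tag{4}
$$
because $h'=\sum_{u<t}q^{-u}T^uh$ satisfies $Th'\le qh'$.

Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_1$ and $|\cdot|_\infty$ are the sum and maximum norms, and $C$ denotes absolute constants.

## 3. Convergence results

We first check that the radius is the threshold for convergence. The invariant Minkowski sums behind this fact appear in Protasov [12] and, for delay equations, in Lombardi et al. [9].

**Proposition 1.** *If $r(\beta)<1$, every sequence (1) tends to zero, for every $B$. If $r(\beta)>1$, then for some $B$ there is a sequence (1) that does not tend to zero.*

**Proof.** If (2) holds with $q<1$, the largest block norm among the last $B$ iterates never increases. It shrinks by a factor $q$ once every block has been updated and $B$ further steps have passed. This is the argument of [6, 14].

Let $r(\beta)>1$, and choose $\theta<1$ with $\theta r(\beta)>1$. There is an integer $M=M(d,\theta)$ with the following property. If the convex hull of a finite subset of $E_n$ contains a symmetric compact convex set $K$, then the hull of at most $M$ of its points contains $\theta K$. To see this, take a $(1-\theta)$-net of $K$ in the norm defined by $K$ on its span, and apply Carathéodory's theorem to each point of the net.

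Fix a tuple $h$ of norms, and let $K_n^t$ have support function $\theta^t(T^th)_n$. Take $B=2M$, update every block at every step, and divide the iterates into generations of length $M$. Allowing a nonconstant initial history for the moment, arrange that in each block $n$ the hull of generation $0$ contains $K_n^0$.

Suppose that the hulls of generation $t$ contain the sets $K_n^t$. This generation remains readable throughout the next one. The values that block $n$ can compute from it by pure delays form a finite set, whose support function is at least $\theta^t(T^{t+1}h)_n$. So generation $t+1$ can be chosen with hulls containing the $K_n^{t+1}$. If this sequence tended to zero, we would have $\theta^tT^th\le h$ for some $t\ge1$, contradicting (4).

It remains to start from a constant history. With the delays and maps just chosen, the sequence depends linearly on its initial history in $E^B$. Fix one map for each member, and let $\bar A$ be the resulting synchronous iteration matrix. If $1$ is an eigenvalue of $\bar A$, there is a constant nonzero sequence (1). Otherwise the histories $(x,\dots,x,\bar Ax,\dots,\bar Ax)$, with between $0$ and $B$ copies of $\bar Ax$, span $E^B$. Each is reachable from a constant history, and one of them must give a sequence that does not tend to zero. □

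The following standard estimate will be used several times.

**Lemma 2.** *Let $h$ be a norm on a space of dimension at most $d$, and let $g_j$ be seminorms with $\sum_jg_j\le h$. Then $\sum_j\max_{h(f)=1}g_j(f)\le d$.*

**Proof.** Take an Auerbach basis $(e_a)$, so that $h(e_a)=1$ and every coordinate of $f$ is at most $h(f)$ in modulus. Every seminorm $g$ satisfies
$$
g(f)\le h(f)\sum_ag(e_a).\tag{5}
$$
Apply this to each $g_j$ and add. □

**Theorem 3.** *Every team has a subteam of size one with radius at most $d\,r(\beta)$. There is a stationary team with $r(\beta)>0$ in which every subteam of size $s$ has radius at least $(d/s)\,r(\beta)$.*

**Proof.** Let (2) hold, and let $q_{n,j}$ be the largest operator norm of a map in $\mathcal A_{n,j}$. Lemma 2, applied to the summands in (3), gives
$$
\sum_j\beta_{n,j}q_{n,j}\le dq.\tag{6}
$$
Keep a member with the least $q_{n,j}$ in each block. There are finitely many such selections, so we may let $q$ decrease to $r(\beta)$.

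For the second claim take $N=1$, and let $A_1,\dots,A_d$ be the coordinate projections of $\mathbb R^d$. Then $r(\beta)=\max_j\beta_j$: the norm $h=|\cdot|_1$ gives the upper bound, and the coordinate functionals give the lower bound. Uniform weights have radius $1/d$, while a subteam of size $s$ has radius at least $1/s$. □

If these projections are multiplied by a number in $(1,d)$, every member diverges alone and the uniform team converges for every $B$. By (6), the condition [14, (13)] is necessary up to a factor $d$ in our setting.

**Definition.** Let $s_{\rm tv}(d,\varepsilon)$ be the least $s$ such that every team with $r(\beta)\le1$ has a subteam of size $s$ and radius at most $1+\varepsilon$. The numbers of blocks and of members are arbitrary. Define $s_{\rm st}(d,\varepsilon)$ in the same way for stationary teams.

By scaling, a team of radius less than $1/(1+\varepsilon)$ has a convergent subteam of this size.

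**Theorem 4.** *For $d\ge1$ and $0<\varepsilon\le1/2$,*
$$
s_{\rm st}(d,\varepsilon)\le C\,\frac{d^2}{\varepsilon}\log^5\frac d\varepsilon .\tag{7}
$$
*If also $d\ge C\log(1/\varepsilon)$, then*
$$
s_{\rm st}(d,\varepsilon)\ge\frac{d}{C\varepsilon\log^2(1/\varepsilon)}.\tag{8}
$$

**Theorem 5.** *For $d\ge1$ and $0<\varepsilon\le1/2$,*
$$
s_{\rm tv}(d,\varepsilon)\le C\,\frac{d}{\varepsilon^2}\log^4\frac d\varepsilon .\tag{9}
$$
*If also $d\ge C\log(1/\varepsilon)$, then*
$$
s_{\rm tv}(d,\varepsilon)\ge\frac{d}{C\varepsilon^2\log(1/\varepsilon)}.\tag{10}
$$

The bound (9) is a direct consequence of [8, Theorem 1.1]. That theorem approximates any finite sum of seminorms on $\mathbb R^D$, within a factor $1\pm\delta$ at every point, by a nonnegative combination of $O(\delta^{-2}D\log(D/\delta)\log^{2.5}D)$ of its terms. Take $\delta=\varepsilon/5$ and norms with $Th\le(1+\delta)h$. In each block, apply the theorem to the seminorms
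$$
(f,\tau)\mapsto\beta_{n,j}\Big(\max_A\sum_ph_p(fA^p)+|\tau|\Big),\qquad\tau\in\mathbb R.
$$
The new weights have sum at least $1-\delta$. After normalization their radius is at most $(1+\delta)^2/(1-\delta)\le1+\varepsilon$.

We prove (7) in Section 4, and (8) and (10) in Section 5.

## 4. Selection of a stationary subteam

We shall minimize the logarithm of a smoothed radius plus a concave penalty on the weights. The Hessian of the first term is expressed by the covariance of the letters emitted by a Markov chain. We show that on every large set of coordinates this Hessian has a direction of very small curvature. At a minimizer, the penalty therefore forces half of the weights to be negligible.

Second-order conditions for concave penalties were used to bound supports by Chen et al. [4]. The dyadic variance estimates below follow ideas of Ibragimov [7] and of Peligrad and Utev [11]. We also need the following result of Cohen et al. [5, Lemma 1].

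> For every matrix $U$ with $K$ columns and every $\alpha>0$, there is a diagonal matrix $\Delta$ with entries in $[0,1]$, at most $K/\alpha$ of them different from $1$, such that all diagonal entries of the orthogonal projection onto the range of $\Delta U$ are at most $\alpha$.

For $m\ge2$ write $\nu=\nu(m)=\lceil5\log_2m\rceil$. Consider a stationary Markov chain $(f_t)_{t\ge0}$ on the unit sphere of a $d$-dimensional norm $h$. At each step it emits a letter $w_t\in\{0,\dots,m\}$, and the law of $(w_t,f_t)$ given the past depends only on $f_{t-1}$. Assume:

**(i)** For every finite word $w$, the probability $P_f(w)$ that the chain started at $f$ begins by emitting $w$ is the restriction to the sphere of a seminorm in $f$.

**(ii)** Every transition law of the state dominates $m^{-2}$ times one fixed probability measure.

Put $\pi_i=P(w_1=i)$. Let $a_\ell$ be the vector that counts the occurrences of each of $1,\dots,m$ among $w_1,\dots,w_\ell$. By (ii), the law of $f_t$ from any starting point is within $(1-m^{-2})^t$ of the stationary law in total variation. In particular, $\Sigma=\lim_\ell\operatorname{Cov}(a_\ell)/\ell$ exists.

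**Lemma 6.** *Assume (i), (ii) and $m\ge32d\nu^3$. Let $F\subset\{1,\dots,m\}$ have at least $m/2$ elements, and let $\beta\in\mathbb R^m$. Then there is a unit vector $\xi\perp\beta$, supported on $F$, such that*
$$
\xi^{\rm T}\Sigma\xi-\sum_i\pi_i\xi_i^2\le800\,d^2\nu^4/m^2 .
$$

**Proof.** Write $p_i(f)=P_f(w_1=i)$. By (i) and Lemma 2, $\sum_i\max p_i\le d$. Hence there is a set $J\subset F$ with $|J|\ge m/4$ on which
$$
\pi_i\le8/m,\qquad\max p_i\le8d/m.
$$
From now on all vectors and matrices are restricted to the coordinates in $J$. Let $\mathbf 1_w$ be the coordinate vector of the letter $w$, or zero if $w\notin J$. Put $\omega=24d/m$ and $\Pi=\operatorname{diag}\pi$, and define
$$
V_\ell=\operatorname{Cov}(a_\ell),\qquad b_\ell(f)=\mathbb E_fa_\ell-\ell\pi,\qquad X_\ell=\mathbb E\big[(a_\ell-\ell\pi)\,b_\ell(f_\ell)^{\rm T}\big].
$$
The Markov property gives
$$
V_1=\Pi-\pi\pi^{\rm T},\qquad V_{2\ell}=2V_\ell+X_\ell+X_\ell^{\rm T}.\tag{11}
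$$

*Step 1: the state predicts little of the future.* Let $Q$ be the orthogonal projection onto a subspace on which $\xi^{\rm T}V_\ell\xi\le u|\xi|^2$. We claim that
$$
\mathbb E|Qb_\ell(f_0)|^2\le du.\tag{12}
$$
Let $P$ be the stationary law of words of length $\ell$. For almost every $f$, the density $\Lambda_f=P_f/P$ exists and $b_\ell(f)=\mathbb E_P[\Lambda_f(a_\ell-\ell\pi)]$. Testing against unit vectors of the subspace gives $|Qb_\ell(f)|^2\le u\,\mathbb E_P\Lambda_f^2$. The average of $\mathbb E_P\Lambda_f^2$ over $f=f_0$ is
$$
\sum_{w:\,P(w)>0}\frac{\mathbb E\big[P_{f_0}(w)^2\big]}{P(w)}\le\sum_w\max_fP_f(w)\le d,
$$
by (i) and Lemma 2. This proves (12).

*Step 2: removal of the slow directions.* We construct subspaces $W_0\supset W_1\supset\dots\supset W_\nu$ such that
$$
\xi^{\rm T}V_{2^j}\xi\le u_j|\xi|^2\quad\text{on }W_j,\qquad u_j=\frac8m\,2^j(1+1/\nu)^j.
$$
Start with $W_0=\mathbb R^J\cap\beta^\perp$. Given $W_j$, put $\ell=2^j$. By (12), the form $\xi\mapsto\mathbb E\langle\xi,b_\ell(f_0)\rangle^2$ on $W_j$ has trace at most $du_j$. Let $W_{j+1}$ be the orthogonal complement in $W_j$ of its $d\nu^2$ leading eigenvectors. There the form is at most $u_j\nu^{-2}|\xi|^2$. By stationarity and the Cauchy–Schwarz inequality, $\xi^{\rm T}X_\ell\xi\le u_j|\xi|^2/\nu$ on $W_{j+1}$, and (11) completes the induction.

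The space $W=W_\nu$ has codimension $K\le2d\nu^3\le m/16$ in $\mathbb R^J$. Let $Q$ now denote the orthogonal projection onto $W$. Since $W\subset W_j$, (12) gives
$$
\mathbb E|Qb_\ell(f_0)|^2\le\omega\ell\qquad(\ell=1,2,4,\dots,2^{\nu-1}).\tag{13}
$$

*Step 3: a test matrix.* Apply the result of [5], with $\alpha=16d\nu^3/m$, to a matrix $U$ whose columns form a basis of $W^\perp$. At most $m/8$ entries of $\Delta$ differ from $1$. Let $H$ be the projection onto the range of $\Delta U$, and put $Z=\Delta(I-H)\Delta$. Since $ZU=0$,
$$
Z=QZQ,\qquad0\preceq Z\preceq I,\qquad\operatorname{tr}Z\ge|J|-m/8-K\ge m/16.\tag{14}
$$
The bound $H_{ii}\le\alpha$ gives $|Zb|_\infty\le|b|_\infty+\sqrt\alpha\,|b|$ for every $b$.

In Steps 4 and 5, $\ell=2^j$ with $j<\nu$. Put $y(f)=Zb_\ell(f)$. We have $|b_\ell(f)|_\infty\le8d\ell/m$ and $|b_\ell(f)|_1\le2\ell$, so $|b_\ell(f)|\le4\ell\sqrt{d/m}$. Therefore
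$$
|y(f)|_\infty\le Y:=\omega\nu^2\ell,\qquad\mathbb E|y(f_\ell)|^2\le\omega\ell.\tag{15}
$$
To estimate $\operatorname{tr}(ZX_\ell)=\mathbb E\langle a_\ell-\ell\pi,y(f_\ell)\rangle$, write $a_\ell-\ell\pi=D_\ell+M_\ell$, where
$$
D_\ell=\sum_{t=1}^\ell\big(p(f_{t-1})-\pi\big),\qquad M_\ell=\sum_{t=1}^\ell\big(\mathbf 1_{w_t}-p(f_{t-1})\big).
$$

*Step 4: the predictable part.* Let $R_\ell=D_\ell-b_\ell(f_0)$. Then $R_1=0$ and $\mathbb E[R_\ell\mid f_0]=0$. If $R'_\ell$ denotes $R_\ell$ shifted by $\ell$ steps, then
$$
R_{2\ell}=R_\ell+R'_\ell+\big(b_\ell(f_\ell)-\mathbb E[b_\ell(f_\ell)\mid f_0]\big).
$$
The vectors $QR_\ell$ and $QR'_\ell$ have the same law and are orthogonal in $L^2$. By (13),
$$
\|QR_{2\ell}\|_{L^2}\le\sqrt2\,\|QR_\ell\|_{L^2}+\sqrt{\omega\ell}.
$$
Induction gives $\|QR_\ell\|_{L^2}\le j\sqrt{\omega\ell}$, and so $\|QD_\ell\|_{L^2}\le\nu\sqrt{\omega\ell}$. Since $y=Qy$,
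$$
\mathbb E\langle D_\ell,y(f_\ell)\rangle\le\nu\omega\ell.\tag{16}
$$

*Step 5: the martingale part.* By (i), the coordinates of $\mathbb E_fa_\ell$ are seminorms in $f$ with sum at most $\ell h$. Hence $|y(f)-y(f')|\le\ell h(f-f')$.

Choose a $1/(m\ell)$-net of the sphere, in the norm $h$, with at most $(3m\ell)^d\le e^{d\nu}$ points. Let $\hat y$ be the value of $y$ at a net point nearest to $f_\ell$. Then $|\hat y-y(f_\ell)|\le1/m$, and $\mathbb E|\hat y|^2\le3\omega\ell$ by (15).

Let $v$ be a fixed vector with $|v|_\infty\le Y$. We use $e^x\le1+x+x^2$ for $|x|\le1$, together with $p_i\le\omega/3$ on $J$. Conditioning on the past one step at a time gives
$$
\mathbb E\exp\Big(\frac{\langle M_\ell,v\rangle}{Y}-\frac{\ell\omega|v|^2}{3Y^2}\Big)\le1.
$$
Sum this over the values of $y$ on the net and apply Jensen's inequality:
$$
\mathbb E\langle M_\ell,\hat y\rangle\le Yd\nu+\frac{\ell\omega\,\mathbb E|\hat y|^2}{3Y}\le(d\nu^3+1)\,\omega\ell .
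$$
Since $|M_\ell|\le2\ell$, replacing $\hat y$ by $y(f_\ell)$ costs at most $2\ell/m\le\omega\ell$. Together with (16), this yields
$$
\operatorname{tr}(ZX_\ell)\le2d\nu^3\omega\ell\qquad(\ell=1,2,4,\dots,2^{\nu-1}).\tag{17}
$$

*Step 6: summation.* For $t<t'$, the conditional mean of $\mathbf 1_{w_{t'}}-\pi$ given the chain up to time $t$ has norm at most $2(1-m^{-2})^{t'-t-1}$. Summing over $t\le\ell<t'\le2\ell$ gives $|\operatorname{tr}(ZX_\ell)|\le4m^4$ for every $\ell$. By (11) and (17),
$$
\operatorname{tr}\big(Z(\Sigma-\Pi)\big)\le\sum_{j\ge0}2^{-j}\operatorname{tr}(ZX_{2^j})\le2d\nu^4\omega+8m^42^{-\nu}\le\frac{49d^2\nu^4}m.
$$
The eigenvectors of $Z$ with positive eigenvalues lie in $W$, and these eigenvalues sum to at least $m/16$ by (14). One of these eigenvectors has the required property. □

Call $T$ a *transfer operator* if it acts on seminorms on $\mathbb R^d$ by $(Tg)(f)=\sum_\alpha g(fA_\alpha)$, for countably many matrices with $\sum_\alpha\|A_\alpha\|<\infty$. Given transfer operators $T_1,\dots,T_m$, write $T_\beta=\sum_i\beta_iT_i$.

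**Lemma 7.** *Let $m\ge300d^2\nu^5$. Let $\beta^0\in\mathbb R^m$ be a positive probability vector with $T_{\beta^0}h_0\le h_0$ for some norm $h_0$. Then there are a probability vector $\beta'$ with at most $m/2$ nonzero entries and a norm $h$ such that*
$$
T_{\beta'}h\le\exp(150\,d^2\nu^5/m)\,h .
$$

**Proof.** *Smoothing.* Let $(e_a)$ be an Auerbach basis for $h_0$, and put
$$
\mu(g)=\sum_ag(e_a),\qquad T_0g=\mu(g)h_0,\qquad\eta=1/(dm).
$$
By (5), $g\le T_0g$ for every seminorm $g$. It follows that, for positive $\beta\in\mathbb R^m$, the numbers $c_t=\mu(T_\beta^th_0)$ are submultiplicative. Hence $c_t\ge\rho^t$, where $\rho=\lim c_t^{1/t}$. Also $c_0=d$. So there is a unique $\lambda=\lambda(\beta)>\rho$ with
$$
\eta\sum_{t\ge0}c_t\lambda^{-t-1}=1.\tag{18}
$$
The norm $h_\beta=\sum_{t\ge0}\lambda^{-t-1}T_\beta^th_0$ satisfies
$$
(T_\beta+\eta T_0)h_\beta=\lambda h_\beta.\tag{19}
$$

Each $c_t$ is a homogeneous polynomial of degree $t$ in $\beta$ with nonnegative coefficients, and $\lambda>\rho$. Thus the left side of (18) is analytic near $(\beta,\lambda)$, with negative derivative in $\lambda$. By the implicit function theorem $\lambda(\beta)$ is analytic. The series for $h_\beta$ converges locally uniformly, so $h_\beta$ depends continuously on $\beta$, uniformly on bounded sets. At $\beta^0$ we have $c_t\le d$, and hence $\lambda(\beta^0)\le1+1/m$.

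*The penalized problem.* Put $\kappa=1000d^2\nu^4/m^2$. Let $\beta$ minimize
$$
\log\lambda(\beta)+\kappa\sum_i\log(\beta_i/\beta_i^0)\tag{20}
$$
on the compact set of probability vectors with $\beta_i\ge\beta_i^0/m$ for all $i$. Write $\lambda=\lambda(\beta)$ and $h=h_\beta$. Comparing with $\beta^0$ and using $\log m\le\nu/7$, we get
$$
\log\lambda\le1/m+\kappa m\log m\le145\,d^2\nu^5/m<\log2.\tag{21}
$$

*The Markov chain.* Let $A_{i\alpha}$ be the matrices of $T_i$. From a point $f$ with $h(f)=1$, make one of the following moves:

- with probability $\beta_ih(fA_{i\alpha})/\lambda$, emit $i$ and go to $fA_{i\alpha}/h(fA_{i\alpha})$;
- with probability $\eta h_0(f)h(e_a)/\lambda$, emit $0$ and go to $e_a/h(e_a)$.

These probabilities sum to one by (19). With $\beta_0=\eta$,
$$
P_f(w_1\dots w_\ell)=\lambda^{-\ell}\beta_{w_1}\cdots\beta_{w_\ell}\,(T_{w_1}\cdots T_{w_\ell}h)(f),\tag{22}
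$$
so (i) holds. The letter $0$ has probability $\eta(T_0h)(f)/\lambda\ge\eta/2\ge m^{-2}$, and the law of the state after it does not depend on $f$. So (ii) holds. In particular there is a stationary law, from which we start the chain.

*The Hessian.* For $\theta\in\mathbb R^m$ put $\beta^\theta=(\beta_ie^{\theta_i})_{i=1}^m$ and $\psi(\theta)=\log(\lambda(\beta^\theta)/\lambda)$. By (22) and additivity,
$$
\mathbb E_fe^{\langle\theta,a_\ell\rangle}=\lambda^{-\ell}\big((T_{\beta^\theta}+\eta T_0)^\ell h\big)(f).
$$
As $\theta\to0$, the ratio $h_{\beta^\theta}/h$ tends to $1$ uniformly. Monotonicity and (19) therefore give
$$
\mathbb Ee^{\langle\theta,a_\ell\rangle}=(1+o(1))\,e^{\ell\psi(\theta)}\qquad(\theta\to0),
$$
uniformly in $\ell$. Take $\theta=\zeta/\sqrt\ell$ with $\zeta$ fixed. The moment generating function of $(a_\ell-\ell\nabla\psi(0))/\sqrt\ell$ then converges at every $\zeta$ to $\exp(\frac12\zeta^{\rm T}\nabla^2\psi(0)\zeta)$. Its moments converge too. Hence $\nabla\psi(0)=\pi$ and $\nabla^2\psi(0)=\Sigma$.

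Along the line $u\mapsto(\beta_i(1+u\xi_i))_i$ we have $\theta_i=\log(1+u\xi_i)$. The second derivative of (20) at $u=0$ is therefore
$$
\xi^{\rm T}\Sigma\xi-\sum_i\pi_i\xi_i^2-\kappa|\xi|^2.\tag{23}
$$

Let $F=\{i:\beta_i>\beta_i^0/m\}$. If $\xi\perp\beta$ is supported on $F$, this line is feasible for small $|u|$, so (23) is nonnegative. By Lemma 6 and the choice of $\kappa$, we must have $|F|<m/2$.

The weights outside $F$ sum to at most $1/m$. Delete them and normalize to obtain $\beta'$. Then $T_{\beta'}h\le\lambda(1-1/m)^{-1}h$ by (19), and (21) finishes the proof. □

**Proof of (7).** Put $\delta=\varepsilon/3$ and $s=\lceil Cd^2\varepsilon^{-1}\log^5(d/\varepsilon)\rceil$. Apply Lemma 7 repeatedly, discarding zero weights and rescaling the operators, as long as more than $s$ weights remain. The number $m$ at least halves each time, so the exponents $150d^2\nu(m)^5/m$ sum to $O(d^2s^{-1}\log^5s)$. For $C$ large, the hypothesis of the lemma holds throughout and this sum is at most $\log(1+\delta)$. We have proved the following statement.

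$(*)$ If $\beta$ is a probability vector and $T_\beta h\le qh$ for a norm $h$ and some $q>0$, then $T_{\beta'}g\le(1+\delta)qg$ for some norm $g$ and some probability vector $\beta'$ with at most $s$ nonzero entries.

Now take a stationary team with $N$ blocks and radius at most $1$. Divide its maps by $1+\delta$, so that its radius is less than $1$. We show that the weights of any one block can be replaced by $\beta'/(1+\delta)$, with $\beta'$ as in $(*)$, while the radius stays less than $1$. The weights of the other blocks need not be normalized for this step.

Use the index $1$ for the chosen block and $2$ for all the others together. Since $T$ is additive, it splits into parts $T_{11},T_{12},T_{21},T_{22}$. Here $T_{1p}=\sum_i\beta_iT_{1p}^i$, where $i$ runs over the members of the chosen block. Take norms with $Th\le qh$ and $0<q<1$.

The series $\mathcal R=\sum_{t\ge0}T_{22}^tT_{21}$ satisfies $\mathcal Rh_1\le h_2$, by induction on its partial sums. Hence
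$$
\mathcal T_i=T_{11}^i+T_{12}^i\mathcal R
$$
is a transfer operator. Its matrices are the products along paths that leave the chosen block and return to it for the first time. Moreover $\sum_i\beta_i\mathcal T_ih_1\le qh_1$. Obtain $\beta'$ and $g$ from $(*)$, and let $T'$ be the operator (3) with the weights $\beta'/(1+\delta)$ in the chosen block.

For $\tau>0$, the tuple of norms $h'=(g,\ \mathcal Rg+\tau h_2)$ satisfies
$$
(T'h')_1\le qg+\tau T'_{12}h_2,\qquad(T'h')_2\le\mathcal Rg+\tau qh_2 .
$$
For small $\tau$ we have $T'h'<h'$ at all nonzero arguments. By compactness, the new radius is less than $1$.

Treat the blocks one after another, and then undo the two divisions by $1+\delta$. The result is a subteam of size $s$ and radius less than $(1+\delta)^2\le1+\varepsilon$. □

## 5. Two examples: Teams that need many members

In both examples one block is a product of $g$ copies of a smaller space. A subscript $c$ places a vector or functional in copy $c$, and $\beta_c$ is the vector of weights attached to that copy. We compare subteams with the uniform weights; scaling the maps then gives the normalization $r\le1$.

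**A stationary team: proof of (8).** Put $k=\lceil\log_2(2/\varepsilon)\rceil$ and $g=\lfloor d/(k+1)\rfloor\ge1$. For $i\in\{0,1\}^k$ let $u_i=(1,i)\in\mathbb R^{k+1}$. The number of coordinates in which $i$ agrees with a fixed $j$ is a linear function $\varphi_{j,1}u_i$ of $u_i$. So is $\varphi_{j,2}u_i:=\varphi_{j,1}u_i-(k-1)$. These functionals satisfy
$$
\Gamma_{ji}:=|\varphi_{j,1}u_i|+|\varphi_{j,2}u_i|=\begin{cases}k+1&\text{if } i=j,\\k-1&\text{if } i\ne j.\end{cases}
$$

The main block is $x\in(\mathbb R^{k+1})^g$. There are also scalar blocks $y_{c,j,e}$, for $e=1,2$, each with the single member $x\mapsto\varphi_{c,j,e}x$. The main block has members $(c,j)$, and member $(c,j)$ returns $(y_{c,j,1}+y_{c,j,2})u_{c,j}$.

Let $h$ be the dual norm of the main block. Let $t_{c,j,e}>0$ be the values at $1$ of the dual norms of the scalar blocks, and put $t_{c,j}=t_{c,j,1}+t_{c,j,2}$. Condition (2) becomes
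$$
\sum_{c,i}\beta_{c,i}t_{c,i}|fu_{c,i}|\le qh(f),\qquad h(\varphi_{c,j,e})\le qt_{c,j,e}.\tag{24}
$$

For the uniform weights, define $q_0>0$ by $q_0^2=(k-1+2^{1-k})/g$. Take
$$
h(f)=q_0^{-1}\sum_{c,i}\beta_{c,i}|fu_{c,i}|,\qquad t_{c,j,e}=h(\varphi_{c,j,e})/q_0 .
$$
Then $h$ is a norm, $t_{c,j}=1$, and (24) holds with $q=q_0$.

For arbitrary weights, put $f=\varphi_{c,j,e}$ in (24) and sum over $e$. This gives $\Gamma D_ct_c\le q^2t_c$, where $D_c=\operatorname{diag}\beta_c$. Since $t_c>0$, the spectral radius of $\Gamma D_c$ is at most $q^2$, and so is that of $D_c^{1/2}\Gamma D_c^{1/2}$. Evaluating this quadratic form at $(\sqrt{\beta_{c,i}})_i$ gives
$$
(k-1)|\beta_c|_1^2+2|\beta_c|^2\le q^2|\beta_c|_1 .
$$
Sum over $c$. For a subteam of size $s$ we obtain $q^2\ge(k-1)/g+2/s$. If its radius is at most $(1+\varepsilon)q_0$, then
$$
k-1+2g/s\le(1+\varepsilon)^2(k-1+\varepsilon)\le k-1+3\varepsilon k.
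$$
Hence $s\ge2g/(3\varepsilon k)$, which gives (8). □

**A time-varying team: proof of (10).** This example embeds a matrix game with no sparse near-optimal strategy; compare Althöfer [1]. Let $m$ be a power of two with $\varepsilon^{-2}\le m<2\varepsilon^{-2}$. Let $\mathcal X$ consist of the nonconstant rows of the Sylvester–Hadamard matrix of order $m$, together with their negatives.

Random sign vectors and Hoeffding's inequality provide unit vectors $u_\chi\in\mathbb R^k$, for $\chi\in\mathcal X$, with $k\le C\log m$ and $|u_\chi^{\rm T}u_{\chi'}|\le1/3$ whenever $\chi\ne\chi'$. Put $g=\lfloor d/k\rfloor\ge1$. Take the single block $(\mathbb R^k)^g$, with members
$$
\mathcal A_{c,j}=\{(2+\chi_j)\,u_{c,\chi}u_{c,\chi'}^{\rm T}:\chi,\chi'\in\mathcal X\},\qquad1\le c\le g,\quad1\le j\le m.
$$
Write $\phi_{c,j}(f)=\max_\chi(2+\chi_j)|fu_{c,\chi}|$ and $H_c=\max_\chi h(u_{c,\chi}^{\rm T})$. Then
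$$
Th=\sum_{c,j}\beta_{c,j}H_c\,\phi_{c,j},\qquad\phi_{c,j}(u_{c,\chi}^{\rm T})=2+\chi_j .
$$

For the uniform weights, the norm $h=\sum\beta_{c,j}\phi_{c,j}+\tau|\cdot|$ has $H_c=2/g+\tau$. Letting $\tau\to0$ shows that their radius is at most $2/g$.

For arbitrary weights, evaluate $Th\le qh$ at $u_{c,\chi}^{\rm T}$ and divide by $H_c$. This gives
$$
r(\beta)\ge2|\beta_c|_1+\max_\chi\langle\chi,\beta_c\rangle\quad\text{for every }c.\tag{25}
$$
If $\beta_c$ has $s_c\ge1$ nonzero entries, Parseval's identity yields
$$
\max_\chi\langle\chi,\beta_c\rangle\ge\big(|\beta_c|^2-|\beta_c|_1^2/m\big)^{1/2}\ge|\beta_c|_1\big(s_c^{-1/2}-\varepsilon\big).
$$

Suppose that $\sum_cs_c\le s$ and $r(\beta)\le2(1+\varepsilon)/g$. Then $|\beta_c|_1\le2/g$ by (25). Sum (25) over $c$ and apply Jensen's inequality, omitting the copies with $\beta_c=0$ from the sums below:
$$
3\varepsilon\ge\sum_c|\beta_c|_1s_c^{-1/2}\ge\Big(\sum_c|\beta_c|_1s_c\Big)^{-1/2}\ge\Big(\frac{g}{2s}\Big)^{1/2}.
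$$
Hence $s\ge g/(18\varepsilon^2)$, which gives (10). □

## 6. Discussion of the bounds

Let $\varepsilon\to0$ with $d\ge C\log(1/\varepsilon)$ and $d=\varepsilon^{-o(1)}$. Theorems 4 and 5 then give
$$
s_{\rm st}(d,\varepsilon)=\varepsilon^{-1+o(1)},\qquad s_{\rm tv}(d,\varepsilon)=\varepsilon^{-2+o(1)} .
$$
Time variation costs nothing in the convergence proofs of [14], yet in this range it squares the number of members that may be needed. Any general sparsification theorem for sums of seminorms applies to time-varying teams, as in the proof of (9). By (10), no such theorem can give (7).

The bound (7) also has a meaning outside asynchronous computation. For a stationary team with one block, $(T^th)(f)=\mathbb E\,h(fA_{j_1}\cdots A_{j_t})$, where the indices are independent with law $\beta$. By (4) and Lemma 2,
$$
r(\beta)=\lim_{t\to\infty}\big(\mathbb E\|A_{j_1}\cdots A_{j_t}\|\big)^{1/t},
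$$
which is the weighted form of the 1-radius [12]. So every finitely supported law on $d\times d$ matrices with positive 1-radius can be replaced by a law on $O(d^2\varepsilon^{-1}\log^5(d/\varepsilon))$ of its atoms, increasing the 1-radius by a factor of at most $1+\varepsilon$.

For stationary nonlinear members that are differentiable at a common solution, the results apply to the Jacobians. If a subteam of Jacobians has radius less than one, the corresponding nonlinear maps satisfy (2) near the solution with some $q<1$. That subteam therefore converges locally for every $B$.

Several points remain open. The bounds (7) and (8) differ by a factor $d$, apart from logarithms, and this factor enters in Step 5 of Lemma 6. The lower bounds need $d\ge C\log(1/\varepsilon)$, so they do not determine the order in $\varepsilon$ for fixed $d$. The proof of (7) gives no efficient selection algorithm. We have also not treated the diagonal or time-dependent weights allowed in [14].

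**Remark.** For $d=1$, Theorem 3 says that a team never improves on its best selection of one member per block. For stationary teams this is the known fact that the spectral radius of a nonnegative matrix with independently chosen rows is minimized at extreme rows; see [10]. The advantage of a team in model (1) thus depends on having blocks of dimension greater than one.
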